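\documentclass[10pt,twoside]{article}

\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\def\R{{\mathbb R}}
\def\C{{\mathbb C}}
\def\N{{\mathbb N}}
\def\Z{{\mathbb Z}}
\def\Sph{{\mathbb S}}
\def\cE{{\mathcal E}}
\def\cH{{\mathcal H}}
\def\cP{{\mathcal P}}
\def\re{\operatorname{Re}}
\def\im{\operatorname{Im}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{On the No-Empty-Ball Property of Isotropic Kernels in Gaussian Process Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A kernel has the no-empty-ball (NEB) property if the posterior variance of Gaussian process regression can tend to zero only on the closure of the sampling points.
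Vazquez and Bect asked for necessary and sufficient conditions for this property.
We answer their question for all continuous isotropic kernels on Euclidean spaces and on spheres.
The criterion is a series of finite-dimensional least squares errors, one for each octave of the spectrum.
It also determines, up to an absolute constant, the radius of the largest hole that the posterior variance can overlook.
For Gaussian scale mixtures and for dot product kernels, we reduce it to an integral that does not depend on the dimension.
\end{abstract}

\section{Introduction}

Gaussian process regression~\cite{RW2006} predicts a function from its samples and reports a posterior variance with each prediction.
Bayesian optimization and active learning use this variance to decide where to sample next.
They therefore depend on its staying positive in regions that are never sampled.

\medskip
Vazquez and Bect called this requirement on the kernel the {\em no-empty-ball} (NEB) property.
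It is the hypothesis of their convergence theorem for expected improvement~\cite{VB2010a}, and it has since entered the analysis of stopping rules~\cite{Wilson2024}.
They proved that it holds if the kernel has a spectral density whose reciprocal grows at most polynomially, and that it fails for the Gaussian kernel~\cite{VB2010b}.
They left open the problem of finding necessary and sufficient conditions, see~\cite{VB2010a} and~\cite[Problem~1]{VB2010b}.

\medskip
Prediction across a gap is classically related to entire functions of exponential type that are small with respect to a given weight~\cite{DM1976}.
The existence of such {\em multipliers} is decided by a logarithmic integral if the weight is monotone (Ingham~\cite{Ingham1934}) or has a Lipschitz logarithm (Beurling and Malliavin~\cite{BM1962}).
Koosis~\cite{Koosis1983} gave a criterion by superharmonic majorants, for weights with a local regularity property.
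The weights that arise from kernels need not meet any of these assumptions, since a spectrum may oscillate, vanish or be discrete.

\medskip
In this paper, we characterize the NEB property for all continuous isotropic kernels on $\R^d$ and on spheres, and hence for all stationary kernels on the line.
Our test replaces the logarithmic integral by a series of Szeg\H{o} extremal errors of prescribed degrees, and it makes no assumption on the spectrum.
For a mixture of Gaussian kernels whose lengthscale has distribution $\Pi$, it becomes
$$
  \int_0^1 \sqrt{ \log \frac{1}{\int_{(0,\ell]} u \, d\Pi(u)} } \; d\ell < \infty .
$$
This covers every radial kernel that is valid in all dimensions.
It shows that some infinitely differentiable kernels have the NEB property, while some kernels without any H\"older exponent do not.

\medskip
We begin with basic facts on posterior variances (Section~\ref{sec:facts}) and with the quantities to be compared (Section~\ref{sec:problem}).
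We then show how multipliers can be cut and glued (Section~\ref{sec:mult}).
This gives the test and its closed forms (Section~\ref{sec:main}).

\section{Three Basic Facts on Posterior Variances}
\label{sec:facts}

Let $M$ be either $\R^d$, $d \geq 1$, or the unit sphere $\Sph^d \subset \R^{d+1}$, $d \geq 2$, with its geodesic distance.
We write $B(x,r)$ for open balls in $M$.

\begin{definition}
A {\em kernel} on $M$ is a continuous symmetric function $K : M \times M \to \R$, $K \not\equiv 0$, whose Gram matrices are positive semidefinite.
It is {\em isotropic} if $K(x,y)$ depends only on the distance between $x$ and $y$.
\end{definition}

Let $\cH_K$ be the reproducing kernel Hilbert space of $K$, and put $K_x = K(x,\cdot)$.
For a sequence $X = (x_n)_{n \in \N}$ in $M$, the posterior standard deviation after $n$ noise-free observations is
$$
  \sigma_n(x) = {\rm dist}_{\cH_K} \big( K_x , \, {\rm span} \{ K_{x_1},\ldots,K_{x_n} \} \big).
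$$
The following three facts are known, and we collect them for later use.

\bigskip
{\bf Fact 1:}
The spans increase with $n$, and a function is orthogonal to all of them exactly if it vanishes on $X$.
Moreover, $x \mapsto K_x$ is continuous, because $\|K_x - K_y\|_K^2 = K(x,x) - 2K(x,y) + K(y,y)$.
Hence
\begin{equation}
\label{eq:limit}
  \lim_{n \to \infty} \sigma_n(x) = \sup \big\{ |f(x)| \, : \, \|f\|_K \leq 1, \ f = 0 \mbox{ on } \overline{X} \big\} .
\end{equation}
In particular, continuity of $K$ alone gives $\sigma_n(x) \to 0$ for $x \in \overline{X}$, as in~\cite{VB2010b} and in the proof of~\cite[Theorem~2]{Iske2025}.

\bigskip
{\bf Fact 2:}
Call $f \in \cH_K$ a {\em bump of radius $r$ at $x$} if $f(x) \neq 0$ and $f = 0$ outside $B(x,r)$.
Samples outside the ball cannot distinguish a bump from zero, an argument used in~\cite[Section~5]{VB2010b} and~\cite[Section~4.3]{Iske2025}.
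By~\eqref{eq:limit}, a bump keeps $\sigma_n(x)$ bounded away from zero for all $X$ that avoid $B(x,r)$.
If there is no bump, then $\sigma_n(x) \to 0$ for every $X$ that is dense in $M \setminus B(x,r)$.

\bigskip
{\bf Fact 3:}
A stationary kernel on $\R^d$ has the form $K(x,y) = \int e^{i \omega \cdot (x-y)} d\mu(\omega)$ with a finite measure $\mu$.
Its space $\cH_K$ consists of the real functions
\begin{equation}
\label{eq:rep}
  f(x) = \int e^{i \omega \cdot x} h(\omega) \, d\mu(\omega), \qquad h \in L^2(\mu).
\end{equation}
Let $S$ be the density of the absolutely continuous part of $\mu$.
If $f$ has compact support, then $h \, d\mu = (2\pi)^{-d} \hat f \, d\omega$.
Therefore, a real continuous function $f$ with compact support satisfies
\begin{equation}
\label{eq:member}
  f \in \cH_K \quad \Longleftrightarrow \quad \int_{\R^d} \frac{|\hat f(\omega)|^2}{S(\omega)} \, d\omega < \infty .
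\end{equation}
Throughout, $1/0 = \infty$ and $0 \cdot \infty = 0$.
For isotropic $K$ we write $S(\omega) = s(|\omega|)$.

On $\Sph^d$, with normalized surface measure, let $Z_j$ be the reproducing kernel of the spherical harmonics of degree $j$.
Their dimension $N_j = Z_j(x,x)$ grows polynomially.
An isotropic kernel has an expansion $K = \sum_{j \geq 0} b_j Z_j$ with $b_j \geq 0$, see~\cite{Schoenberg1942}, and
\begin{equation}
\label{eq:members}
  \sum_{j \geq 0} c_j Z_j(x,\cdot) \in \cH_K \quad \Longleftrightarrow \quad \sum_{j \geq 0} \frac{N_j c_j^2}{b_j} < \infty .
\end{equation}

\section{Problem Statement and Notation}
\label{sec:problem}

\begin{definition}
A kernel has the {\em NEB property} if, for every sequence $X$ in $M$ and every $x \in M$, the convergence $\sigma_n(x) \to 0$ implies $x \in \overline{X}$.
\end{definition}

For an isotropic kernel, the {\em critical radius}
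$$
  r_*(K) := \inf \{ r > 0 \, : \, \cH_K \mbox{ contains a bump of radius $r$ at $x$} \}
$$
does not depend on $x$. Here $\inf \emptyset = \infty$.
By Fact~2, the variance at the centre of a hole stays positive if its radius exceeds $r_*(K)$, and it may tend to zero if the radius is smaller.
Thus the NEB property means $r_*(K) = 0$.

\medskip
{\bf Problem:}
Decide from the spectrum of $K$ whether $r_*(K) = 0$, and estimate $r_*(K)$ otherwise.

\medskip
We treat both choices of $M$ through the {\em reciprocal spectrum}
$$
  dm_K(t) := \frac{dt}{s(t)} \quad (M = \R^d), \qquad
  m_K := \sum_{j \geq 0} \frac{1}{b_j} \, \delta_{j+\rho} \quad (M = \Sph^d),
$$
where $\rho = (d-1)/2$.
This is a Borel measure on $[0,\infty)$, which may be infinite on bounded sets.
We divide $[0,\infty)$ into the {\em octaves} $J_0 = [0,2)$ and $J_k = [2^k,2^{k+1})$, $k \geq 1$, and we let $R_k$ be the length of $J_k$.

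\begin{definition}
For a Borel measure $m$ on $[0,\infty)$ and integers $k,n \geq 0$, put
$$
  E_k(n) := \inf_p \, \frac{1}{R_k} \int_{J_k} \big| p \big( e^{2\pi i t/R_k} \big) \big|^2 \, \big( dt + dm(t) \big),
$$
where $p$ ranges over the complex monic polynomials of degree $n$.
The {\em octave index} of $m$ is
$$
  \kappa(m) := \inf \Big\{ \limsup_{k \to \infty} \frac{n_k}{2^k} \, : \, \sum_{k=0}^\infty \frac{\log E_k(n_k)}{2^k} < \infty \Big\},
$$
where $(n_k)$ ranges over the sequences of non-negative integers.
\end{definition}

By Parseval's identity $E_k(n) \in [1,\infty]$.
Multiplying $p$ by the variable shows that $E_k(n)$ does not increase with $n$.
If $m$ is finite on bounded sets, then $E_k(n)$ is Szeg\H{o}'s extremal error, a quotient of two Toeplitz determinants~\cite{Simon2005}.
In that case,
$$
  \kappa(m) = \inf \Big\{ \varepsilon > 0 \, : \, \sum_{k=0}^\infty 2^{-k} \log E_k \big( \lfloor \varepsilon 2^k \rfloor \big) < \infty \Big\}.
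$$
Our aim is to show that $r_*(K)$ and $\kappa(m_K)$ are comparable.

\section{Multipliers}
\label{sec:mult}

\subsection{Multipliers and the Critical Radius}

A {\em multiplier} for $m$ is an entire function $F \not\equiv 0$ of exponential type that is bounded on $\R$ and satisfies $\int |F|^2 dm < \infty$.
Let $\tau_*(m)$ be the infimum of the types of all multipliers.
We write $F^*(z) = \overline{F(\bar z)}$.

Multiplication by $(\sin(\eta z/j)/z)^j$ raises the type by at most $\eta$ and gains the decay $|t|^{-j}$ on $\R$.
We call this {\em damping}.
Since $\eta > 0$ and $j \in \N$ are arbitrary, polynomial growth never affects $\tau_*(m)$.

\begin{lemma}
\label{lem:red}
Every isotropic kernel satisfies $\tau_*(m_K) \leq r_*(K) \leq 4 \tau_*(m_K)$.
\end{lemma}

\begin{proof}
Let $f$ be a bump of radius $r$ at $0 \in \R^d$.
By~\eqref{eq:member} in polar coordinates, for almost every direction $\theta$ the function $F(z) = \hat f(z\theta)$ is not identically zero and satisfies $\int |F|^2 t^{d-1} dm_K < \infty$.
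It is bounded on $\R$ and has type at most $r$.
Damping $z^d F(z)$ gives $\tau_*(m_K) \leq r$.

On the sphere, we average a bump at $x$ over the rotations that fix $x$.
This gives a bump $f = \sum c_j Z_j(x,\cdot)$ of the same radius $r$, where $c_j = \int f(y) Z_j(x,y)/N_j \, dy$.
If $y$ has distance $\vartheta \in (0,\pi)$ from $x$, the Dirichlet--Mehler formula~\cite[18.10.1]{DLMF} states that
$$
  \frac{Z_j(x,y)}{N_j} = c_d (\sin \vartheta)^{1-2\rho} \int_0^\vartheta \cos((j+\rho)u) \, (\cos u - \cos \vartheta)^{\rho-1} du .
$$
The weight on the right has total mass one, as the case $j=0$ shows.
So $c_j = F(j+\rho)$, where $F$ is the cosine transform of a finite signed measure on $[0,r]$.
By~\eqref{eq:members}, $F$ is a multiplier of type at most $r$.

\medskip
Conversely, let $\tau > \tau_*(m_K)$.
Take a multiplier $F$ of type at most $\tau$ with $|F| \leq 1$ on $\R$.
By damping, we may assume $\int |F|^2 (1+t)^{d} (dt + dm_K) < \infty$.
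The function
$$
  F_0(z) = F(z) F^*(z) F(-z) F^*(-z)
$$
is even, has type at most $4\tau$, and satisfies $0 \leq F_0 \leq |F|^2$ on $\R$.

On $\C^d$, the function $F_0(\sqrt{z \cdot z})$ is entire.
It is bounded by $e^{4\tau |\im z|}$, since $|\im \sqrt{z \cdot z}| \leq |\im z|$.
By the Paley--Wiener theorem, $F_0(|\omega|)$ is the Fourier transform of a real continuous function $f$ that vanishes outside $B(0,4\tau)$.
We have $f(0) > 0$, and $f \in \cH_K$ by~\eqref{eq:member}.

On the sphere, $r_*(K) \leq \pi$ always holds, so we may assume $4\tau < \pi$.
By~\eqref{eq:members}, the function $f = \sum F_0(j+\rho) Z_j(x,\cdot)$ lies in $\cH_K$.
It is the kernel at $x$ of the operator $F_0(\sqrt{\rho^2 - \Delta})$.
By finite propagation speed for the wave equation~\cite{CGT1982}, it vanishes outside $B(x,4\tau)$.
Finally $f(x) > 0$, because by Carlson's theorem~\cite{Boas1954} a nonzero function of type less than $\pi$ cannot vanish at all points $j+\rho$.
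\end{proof}

\subsection{Multipliers with Real Zeros}

We call a function $V$ on $\R$ {\em Poisson integrable} if $\int |V(t)| (1+t^2)^{-1} dt < \infty$.
Its Poisson integral in the upper half-plane is denoted by $\cP[V]$.
The harmonic conjugate of $\cP[V]$ that vanishes at $i$ has the boundary values
$$
  \widetilde V(x) = \frac1\pi \, {\rm p.v.} \int_\R \Big( \frac{1}{x-t} + \frac{t}{1+t^2} \Big) V(t) \, dt
$$
almost everywhere. We need three classical theorems, with $z = x+iy$.

\begin{itemize}
\item[(P)]
If $F \not\equiv 0$ has type at most $\tau$ and is bounded on $\R$, then $\log|F|$ is Poisson integrable, and
$\log|F(z)| \leq h y + \cP[\log|F|](z)$ for $y>0$.
Here $h = \limsup_{y \to \infty} y^{-1} \log|F(iy)| \in [-\tau,\tau]$.
Equality holds if $F$ has no zeros with $y>0$, see~\cite[Chapter~III]{Koosis1988}.
\item[(A)]
For such $F$, there is an entire function $\Phi$ of type at most $\tau$, without zeros in $y>0$, such that $|\Phi| = |F|$ on $\R$.
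This is Akhiezer's factorization of $FF^*$, see~\cite[Section~7.5]{Boas1954}.
\item[(K)]
If $V \geq 0$ is Poisson integrable, then the set $\{ |\widetilde V| > \lambda \}$ has measure at most $C \cP[V](i)/\lambda$ with respect to $dx/(1+x^2)$.
This is Kolmogorov's inequality, see~\cite[Chapter~III]{Garnett2007}.
\end{itemize}

Until the end of the proof of Theorem~\ref{thm:main}, the letter $C$ denotes absolute constants.

\begin{definition}
The class $\cE(\tau)$ consists of the entire functions $F \not\equiv 0$ of type exactly $\tau$ that are real on $\R$, have only real zeros, and satisfy $|F| \leq 1$ on $\R$.
For such $F$ and $y \geq 0$, we put $W_F(z) = \tau y - \log|F(z)|$.
\end{definition}

For real $F$, the number $h$ in (P) equals the type.
So $W_F$ is the Poisson integral of its non-negative boundary values.
Let $n_F$ be a step function that jumps at each zero of $F$ by its multiplicity.
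Since $W_F = \re(-\log F - i\tau z)$, we have
\begin{equation}
\label{eq:conj}
  \widetilde W_F(x) = \pi n_F(x) - \tau x + {\rm const}.
\end{equation}

The next lemma recalls the paraorthogonal construction for polynomials and the Hermite--Biehler construction for entire functions.

\begin{lemma}
\label{lem:real}
{\rm (a)} For a monic polynomial $p$ of degree $n$, there is a monic polynomial $q$ of degree $n+1$, with all zeros on the unit circle, such that $|q| \leq 2|p|$ on the circle.

{\rm (b)} If $F \not\equiv 0$ has type at most $\tau > 0$ and $|F| \leq 1$ on $\R$, then there is $F_1 \in \cE(\tau_1)$, with $\tau_1 \leq 3\tau$, such that $|F_1| \leq |F|$ on $\R$.
\end{lemma}

\begin{proof}
(a) Replacing a zero $a$ with $|a|>1$ by $1/\bar a$ decreases $|p|$ on the circle.
So we may assume that all zeros lie in the closed disc.
Put $p^\#(\zeta) = \zeta^n \overline{p(1/\bar\zeta)}$ and $q = \zeta p + p^\#$.
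Then $|\zeta p|$ is smaller than $|p^\#|$ inside the circle, equal to it on the circle, and larger outside.

(b) Take $\Phi$ from (A) and put $\Psi(z) = e^{-2i\tau z} \Phi(z)$.
By (P), for $y>0$,
$$
  \log|\Psi^*(z)| \leq -\tau y + \cP[\log|F|](z) < \tau y + \cP[\log|F|](z) \leq \log|\Psi(z)| .
$$
Hence the real function $F_1 = (\Psi + \Psi^*)/2$ has only real zeros, and it satisfies the stated bounds.
\end{proof}

\subsection{Cutting and Gluing of Multipliers}

Fix a smooth function $\chi : \R \to [0,1]$ that equals $1$ on $[-2/3,2/3]$ and vanishes outside $[-1,1]$.
For an interval $I$ with centre $\xi$ and length $R$, put
$$
  \chi_I(t) = \chi((t-\xi)/R), \qquad 2I = [\xi - R,\xi + R], \qquad z_I = \xi + iR .
$$
We first show that cutting off $W_F$ preserves the jumps in~\eqref{eq:conj} near $I$, and that the error has a bounded derivative.

\begin{lemma}
\label{lem:cut}
There is an absolute constant $C_0 \geq 1$ with the following property.
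Let $F \in \cE(\tau)$, $v = \chi_I W_F$ and $a = W_F(z_I)$.
Then, in the sense of distributions,
$$
  \widetilde v\,' = \pi \chi_I \, dn_F + g, \qquad \mbox{where } \
  |g(x)| \leq C_0 \Big( \tau {\bf 1}_{2I}(x) + \frac{aR}{|x - z_I|^2} \Big).
$$
\end{lemma}

\begin{proof}
An affine change of variable alters conjugate functions only by constants, so we may assume $\xi = 0$ and $R = 1$.
With $W = W_F$ we have
$$
  \widetilde v(x) = \chi(x) \widetilde W(x) + \frac1\pi \int_\R \gamma(x,t) W(t) \, dt + {\rm const},
$$
where
$$
  \gamma(x,t) = \frac{\chi(t) - \chi(x)}{x-t} - \frac{t \, \chi(x)}{1+t^2} .
$$
The function $\gamma$ is smooth on $\R^2$.
For $|x| > 2$ it equals $\chi(t)/(x-t)$.
For $|t| > 2$ it equals $-\chi(x)(1+xt)/((x-t)(1+t^2))$.
Consequently
$$
  |\partial_x \gamma(x,t)| \leq \frac{C}{(1+x^2)(1+t^2)},
$$
and the derivative of the integral term is at most $Ca/(1+x^2)$ in modulus.

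By (K), each of the intervals $(-2,-1)$ and $(1,2)$ contains a set of positive measure on which $|\widetilde W| \leq Ca$.
By~\eqref{eq:conj}, the function $\widetilde W(x) + \tau x$ is non-decreasing.
Hence $|\widetilde W| \leq Ca + 3\tau$ on $[-1,1]$.
The claim now follows from
$(\chi \widetilde W)' = \pi \chi \, dn_F - \tau \chi + \chi' \widetilde W$.
\end{proof}

We now add up such pieces and turn the sum into an entire function.
Assembling a majorant from local pieces with controlled conjugates is the strategy of Mashreghi, Nazarov and Havin~\cite{MNH2006}.
Rounding a mass distribution to its integer part is also classical, see~\cite[Chapter~X]{Koosis1988}.
What we need in addition is that the zeros of the pieces survive both steps.
This gives the pointwise bound~\eqref{eq:dom}, which can be integrated against any measure.

\begin{proposition}
\label{pro:glue}
Let $(I_j)$ be a countable family of intervals of lengths $R_j \geq 1$, such that each bounded set meets only finitely many $2I_j$.
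Let $F_j \in \cE(\tau_j)$, and write $W_j = W_{F_j}$, $z_j = z_{I_j}$ and $a_j = W_j(z_j)$.
Suppose that $V = \sum_j \chi_{I_j} W_j$ is Poisson integrable, and that $\varepsilon > 0$ satisfies
\begin{equation}
\label{eq:small}
  C_0 \sum_j \Big( \tau_j {\bf 1}_{2I_j}(x) + \frac{a_j R_j}{|x - z_j|^2} \Big) \leq \varepsilon
  \qquad \mbox{ for all } x \in \R .
\end{equation}
Then there is an entire function $G$ of type at most $\varepsilon$, real and of polynomial growth on $\R$, with only real zeros, such that
\begin{equation}
\label{eq:height}
  \big| \log|G(t+i)| - \varepsilon + \cP[V](t+i) \big| \leq C \log(2+|t|) \qquad \mbox{ for } t \in \R
\end{equation}
and, for every $j$,
\begin{equation}
\label{eq:dom}
  |G(t)| \leq e^{C\varepsilon} (2+|t|)^C |F_j(t)| \qquad \mbox{ for } t \in I_j .
\end{equation}
If $V$ has period $R$ and $n = \varepsilon R/\pi$ is an integer, then the zeros of $G$ are $R$-periodic, with $n$ zeros per period.
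\end{proposition}

\begin{proof}
{\em Step 1: the zeros.}
By local finiteness and Poisson integrability, the conjugates of the summands of $V$ add up to $\widetilde V$ in $L^1_{\rm loc}(\R)$.
Lemma~\ref{lem:cut} and~\eqref{eq:small} therefore show that
$$
  N(x) = \big( \widetilde V(x) + \varepsilon x \big)/\pi
$$
has a non-decreasing version, and that $dN \geq \chi_{I_j} dn_{F_j}$ for every $j$.
Let $\lambda$ be a zero of $F_j$ of multiplicity $l$ with $\chi_{I_j}(\lambda) = 1$.
Then $N(x') \geq N(x) + l$ for $x < \lambda < x'$.
So the integer part $\lfloor N \rfloor$ also jumps by at least $l$ at $\lambda$.

\medskip
{\em Step 2: the function $G$.}
Put $\psi = N - \lfloor N \rfloor \in [0,1)$ and, for $y>0$,
$$
  \Theta(z) = \int_\R \Big( \frac{1}{t-z} - \frac{t}{1+t^2} \Big) \psi(t) \, dt, \qquad
  U(z) = \varepsilon y - \cP[V](z) + \re \Theta(z).
$$
Splitting the integral at $|t| = 2(1+|z|)$ gives
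\begin{equation}
\label{eq:theta}
  |\Theta(z)| \leq C \log(2+|z|) + C \log^+(1/y).
\end{equation}
Both $V$ and $\psi$ are locally square integrable, and $\im \Theta = \pi \cP[\psi]$.
Hence $U$ and its harmonic conjugate converge in $L^1_{\rm loc}(\R)$ as $y \searrow 0$.
Up to a constant, the limit of the conjugate is
$$
  -\varepsilon x - \widetilde V + \pi \psi = -\pi \lfloor N \rfloor .
$$
By the Cauchy--Riemann equations, $\partial_y U \to \pi \, d\lfloor N \rfloor$ as distributions.

Extend $U$ by $U(\bar z) = U(z)$.
Green's formula gives $\Delta U = 2\pi \, d\lfloor N \rfloor$ on $\C$, where $d\lfloor N \rfloor$ is a locally finite sum of integer point masses on $\R$.
By the Weierstrass product theorem and Weyl's lemma, $U = \log|G|$ off the real line, where $G$ is entire and its zeros are counted by $\lfloor N \rfloor$.
Since $|G^*| = |G|$, a unimodular factor makes $G$ real.

Now~\eqref{eq:theta} implies~\eqref{eq:height}.
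As $V \geq 0$, it also implies $\log|G(z)| \leq \varepsilon|y| + C \log(2+|z|)$ for $|y| \geq 1$.
For $|y|<1$, the submean inequality on discs of radius one gives $\log|G(z)| \leq 2\varepsilon + C\log(2+|z|)$.
This proves the growth assertions.
In the periodic case, $\widetilde V$ is periodic, so that $N(x+R) = N(x) + n$, and the last assertion follows.

\medskip
{\em Step 3: the bound~\eqref{eq:dom}.}
For a real entire function $F$ of exponential type with only real zeros $\lambda$, Hadamard's factorization gives
\begin{equation}
\label{eq:had}
  \frac{|F(t)|}{|F(t+i)|} = \prod_\lambda \frac{|t-\lambda|}{|t+i-\lambda|}, \qquad
  \partial_y \log|F(z)| = \sum_\lambda \frac{y}{|z-\lambda|^2} .
\end{equation}
Fix $t \in I_j$, and call $x \in \R$ {\em far} if its distance from the centre of $I_j$ exceeds $2R_j/3$.
Far points satisfy $|t-x| \geq |z_j - x|/8$.
Moreover,~\eqref{eq:small} at the centre of $I_j$ gives $\tau_j + a_j/R_j \leq \varepsilon$.
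As a positive Poisson integral, $W_j$ satisfies $|\partial_y W_j| \leq W_j/y$.
So the far zeros of $F_j$ obey
$$
  \sum_{\lambda \ {\rm far}} \log \frac{|t+i-\lambda|}{|t-\lambda|}
  \leq \sum_\lambda \frac{32}{|z_j - \lambda|^2}
  = \frac{32}{R_j} \big( \tau_j - \partial_y W_j(z_j) \big) \leq 32 \varepsilon .
$$
By Step~1, all other zeros of $F_j$ are zeros of $G$, with at least the same multiplicity.
Each factor of the product in~\eqref{eq:had} is at most one. Thus
\begin{equation}
\label{eq:ratio}
  \frac{|G(t)|}{|G(t+i)|} \leq e^{32\varepsilon} \frac{|F_j(t)|}{|F_j(t+i)|} .
\end{equation}
The function $1-\chi_{I_j}$ vanishes except at far points, and so
$$
  \cP[V](t+i) \geq W_j(t+i) - \frac{64}{\pi} \int_\R \frac{W_j(x)}{|z_j - x|^2} \, dx
  \geq -\log|F_j(t+i)| - 64 \varepsilon .
$$
With~\eqref{eq:height}, this yields $|G(t+i)| \leq e^{65\varepsilon} (2+|t|)^C |F_j(t+i)|$.
Inserting this in~\eqref{eq:ratio} proves~\eqref{eq:dom}.
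\end{proof}

\section{Characterization of the No-Empty-Ball Property}
\label{sec:main}

\subsection{The Octave Test}

We apply Proposition~\ref{pro:glue} twice.
Gluing the translates of one multiplier produces a polynomial for a given octave.
Gluing the polynomials of all octaves produces a multiplier.

\begin{theorem}
\label{thm:main}
There is an absolute constant $C$ such that
$$
  C^{-1} \kappa(m) \leq \tau_*(m) \leq C \kappa(m)
$$
for every Borel measure $m$ on $[0,\infty)$, and
$$
  C^{-1} \kappa(m_K) \leq r_*(K) \leq C \kappa(m_K)
$$
for every isotropic kernel $K$ on $\R^d$ or $\Sph^d$.
In particular, $K$ has the NEB property if and only if $\kappa(m_K) = 0$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:red}, it suffices to prove the first statement.
For real numbers $\lambda_1,\ldots,\lambda_n$ and $R>0$, we use the pair
\begin{equation}
\label{eq:pair}
  q(\zeta) = \prod_{l=1}^n \big( \zeta - e^{2\pi i \lambda_l/R} \big), \qquad
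  T(z) = \prod_{l=1}^n 2 \sin \frac{\pi(z-\lambda_l)}{R} .
\end{equation}
We have $|T(t)| = |q(e^{2\pi i t/R})|$ on $\R$, and $T$ has type $\pi n/R$.
For $y \geq 0$, the mean of $\log|T(t+iy)|$ over a period is $\pi n y/R$.

\medskip
{\em From a multiplier to polynomials.}
Let $\tau_0 > \tau_*(m)$.
By Lemma~\ref{lem:real}(b), there is a multiplier $F \in \cE(\tau)$ with $\tau \leq 3\tau_0$.
Put
$$
  a_k = W_F(z_{J_k}), \qquad \delta_k = \frac{1}{R_k} \int_{2J_k} W_F(t) \, dt .
$$
The function $W_F$ is Poisson integrable, the intervals $2J_k$ have bounded overlap, and $|t - z_{J_k}|^2 \geq (t^2 + R_k^2)/C$.
Hence
\begin{equation}
\label{eq:sums}
  \sum_k 2^{-k} \delta_k < \infty \qquad \mbox{ and } \qquad
  \frac{a_k}{R_k} = \frac1\pi \int_\R \frac{W_F(t)}{|t - z_{J_k}|^2} \, dt \longrightarrow 0,
\end{equation}
the latter by dominated convergence.

Fix $k$ and write $R = R_k$.
For $j \in \Z$, take $I_j = J_k + jR$ and $F_j = F(\cdot - jR)$.
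The sum in~\eqref{eq:small} is at most $3\tau + 5a_k/R$.
So Proposition~\ref{pro:glue} applies with
$$
  \varepsilon_k = \frac{\pi n_k}{R}, \qquad n_k = \Big\lfloor \frac{C_0 (3\tau R + 5a_k)}{\pi} \Big\rfloor + 1 .
$$
The function $V$ has period $R$ and mean at most $\delta_k$.
Form the pair~\eqref{eq:pair} from the $n_k$ zeros of $G$ in one period.
By Hadamard's factorization, $G(z) = c \, e^{bz} T(z)$ with real $b$ and $c \neq 0$.
Polynomial growth on $\R$ forces $b=0$.
Averaging~\eqref{eq:height} over $J_k$ gives $\log|c| \geq -\delta_k - C(k+1)$.
By~\eqref{eq:dom} for $j=0$,
$$
  \big| q(e^{2\pi i t/R}) \big| \leq e^{\delta_k + C\varepsilon_k + C(k+1)} |F(t)| \qquad \mbox{ for } t \in J_k .
$$
Since $|F| \leq 1$ on $\R$, it follows that
$$
  \log E_k(n_k) \leq 2\delta_k + C\varepsilon_k + C(k+1) + \log \Big( 1 + \int |F|^2 dm \Big).
$$
By~\eqref{eq:sums}, the numbers $\varepsilon_k$ are bounded, the series $\sum 2^{-k} \log E_k(n_k)$ converges, and $n_k/2^k \to 3C_0\tau/\pi \leq 3C_0\tau_0$.
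Thus $\kappa(m) \leq 3C_0 \tau_*(m)$.

\medskip
{\em From polynomials to a multiplier.}
Let $\kappa_0 > \kappa(m)$.
Choose $(n_k)$ with $\limsup n_k/2^k < \kappa_0$ and $\sum 2^{-k} \log E_k(n_k) < \infty$.
For each $k$, take a monic polynomial of degree $n_k$ that attains $E_k(n_k)$ within a factor two.
Lemma~\ref{lem:real}(a) turns it into a pair $q_k, T_k$ as in~\eqref{eq:pair}, with $R = R_k$ and degree $n_k+1$, such that
$$
  \frac{1}{R_k} \int_{J_k} |T_k|^2 (dt + dm) \leq 8 E_k(n_k).
$$
Parseval's identity and the Cauchy--Schwarz inequality for the coefficients of $q_k$ give
$$
  \sup_\R |T_k|^2 \leq 8(n_k+2) E_k(n_k) =: e^{2\delta_k},
  \qquad \mbox{ where } \sum_k 2^{-k} \delta_k < \infty .
$$
So $F_k = e^{-\delta_k} T_k$ lies in $\cE(\tau_k)$ with $\tau_k = \pi(n_k+1)/R_k$, and
\begin{equation}
\label{eq:local}
  \int_{J_k} |F_k|^2 dm \leq R_k .
\end{equation}
On $\R$, the function $W_{F_k}$ is non-negative, with period $R_k$ and mean $\delta_k$.
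Hence $a_k = W_{F_k}(z_{J_k}) \leq C\delta_k$, and $\sum \chi_{J_k} W_{F_k}$ is Poisson integrable.

Consider the family $(J_k,F_k)$ for $k \geq k_0 \geq 1$.
No point lies in more than three of the intervals $2J_k$.
So, for large $k_0$, the sum in~\eqref{eq:small} is at most
$$
  3 \sup_{k \geq k_0} \tau_k + \sum_{k \geq k_0} \frac{a_k}{R_k} \leq 10 \kappa_0 .
$$
Let $G$ be given by Proposition~\ref{pro:glue} with $\varepsilon = 10 C_0 \kappa_0$.
Let $Q \not\equiv 0$ be a polynomial that vanishes at the zeros of $F_k$ in $\overline{J_k}$, with their multiplicities, for all $k < k_0$.
By~\eqref{eq:dom}, there is a number $A$ such that
$$
  |Q(t) G(t)| \leq A (2+t)^A |F_k(t)| \qquad \mbox{ for all } k \geq 0 \mbox{ and } t \in J_k .
$$
In view of~\eqref{eq:local}, damping turns $QG$ into a multiplier.
Thus $\tau_*(m) \leq 10 C_0 \kappa(m)$.
\end{proof}

\begin{remark}
By Jensen's inequality, $\log E_k(n)$ is at least the mean of $\log(1+1/s)$ over $J_k$.
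So the NEB property on $\R^d$ always requires
\begin{equation}
\label{eq:logint}
  \int_1^\infty \frac{\log(1+1/s(t))}{t^2} \, dt < \infty .
\end{equation}
This is not sufficient, even for positive continuous $s$.
The function $s(t) = (\sin^2(\pi t) + e^{-t})(1+t)^{-d-1}$ satisfies~\eqref{eq:logint}.
For $k \geq 1$ and $n < R = 2^k$, a monic polynomial of degree $n$ has mean square at least one on any $R$ equally spaced points of the circle.
Hence
$$
  E_k(n) \geq \int_0^1 \frac{du}{\pi^2 u^2 + e^{-R}} \geq \frac{e^{R/2}}{4} .
$$
On the other hand, the polynomial $\zeta^R - 1$ shows that $E_k(R)$ grows polynomially in $R$.
So $\kappa(m_K) = 1$, and the critical radius is positive and finite.
\end{remark}

\subsection{Criteria in Closed Form}

For monotone spectra the degrees play no role, and Theorem~\ref{thm:main} returns Ingham's condition.
Together with a theorem of Levinson, it also decides the NEB property on subsets $D \subset \R^d$, which is the setting of~\cite{VB2010a}.
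There, both $X$ and $x$ are restricted to $D$.
From now on, constants may depend on $d$.

\begin{corollary}
\label{cor:mono}
Let $K$ be isotropic on $\R^d$, with $s$ non-increasing and $\mu$ absolutely continuous outside the origin.
If~\eqref{eq:logint} holds, then $K$ has the NEB property.
Otherwise, $\sigma_n(x) \to 0$ at every $x \in \R^d$, as soon as $X$ is dense in some ball.
Thus~\eqref{eq:logint} characterizes the NEB property on every set $D$ with non-empty interior.
\end{corollary}

\begin{proof}
For $k \geq 1$ and all $n$ we have $1 + 1/s(2^k) \leq E_k(n) \leq 1 + 1/s(2^{k+1})$, and the upper bound also holds for $k=0$.
So $\kappa(m_K)$ is zero if~\eqref{eq:logint} holds, and infinite otherwise.

Suppose that~\eqref{eq:logint} fails, and let $f$ in~\eqref{eq:rep} vanish near a point $x_0$.
For a mollifier $\varphi$ with small support, $f * \varphi$ also vanishes near $x_0$.
By the Cauchy--Schwarz inequality,
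$$
  \int_{|\omega| \geq t} |\hat\varphi \, h| \, d\mu \leq \|h\|_{L^2(\mu)} \|\hat\varphi\|_{L^2} \sqrt{s(t)} \qquad \mbox{ for } t \geq 1 .
$$
On any line through $x_0$, the function $f * \varphi$ is therefore the Fourier transform of a finite complex measure $\nu$ on $\R$ with $|\nu|([t,\infty)) = O(\sqrt{s(t)})$.
Levinson's theorem~\cite[Chapter~VII.A]{Koosis1988} states that $\nu = 0$ if $\hat\nu$ vanishes on an interval and $\int_1^\infty t^{-2} \log |\nu|([t,\infty)) \, dt = -\infty$.
Hence $f * \varphi = 0$ for all such $\varphi$, and so $f=0$.
Now apply~\eqref{eq:limit}.
\end{proof}

We next pass from spectra to lengthscales.
For a measure $\Pi$ on $(0,\infty]$ of mass at most one, put
$$
  L_\Pi(\ell) := -\log \int_{(0,\ell]} u \, d\Pi(u), \qquad
  \Lambda(\Pi) := \int_0^1 \sqrt{L_\Pi(\ell)} \, d\ell .
$$
The function $L_\Pi$ is non-increasing, and $L_\Pi(\ell) \geq \log(1/\ell)$.

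\begin{lemma}
\label{lem:scale}
Let $w : [1,\infty) \to [0,\infty]$ be measurable.
Suppose there are $c, C > 0$ such that, for $0 < \ell \leq 1 \leq t$,
\begin{align*}
  w(t) &\geq c \min \{ L_\Pi(\ell), \ell^2 t^2 \} - C, \\
  w(t) &\leq C \big( 1 + L_\Pi(\ell) + \ell^2 t^2 \big) \quad \mbox{ whenever } 3\ell^2 t \leq 1 .
\end{align*}
Then $\int_1^\infty w(t) t^{-2} dt < \infty$ if and only if $\Lambda(\Pi) < \infty$.
\end{lemma}

\begin{proof}
If $L_\Pi$ is infinite somewhere in $(0,1]$, both integrals diverge.
Otherwise put $L_j = L_\Pi(2^{-j})$ and $t_j = 2^j \sqrt{L_j}$ for $j \geq 1$.
Then $t_{j+1} \geq 2t_j \geq 2$, and $\Lambda(\Pi)$ is finite exactly if $\sum 2^{-j} \sqrt{L_j} = \sum 4^{-j} t_j$ is finite.

On $[t_j,2t_j]$ we have $w + C \geq cL_j$.
So this interval contributes at least $c \, 2^{-j-1} \sqrt{L_j}$ to $\int (w+C) t^{-2} dt$, which proves one implication.

Conversely, let $\sum 4^{-j} t_j < \infty$.
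For large $j$, the upper bound applies with $\ell = 2^{-j}$ on $[t_j,t_{j+1}]$, where it gives $w(t) \leq C(1 + 2 \cdot 4^{-j} t^2)$.
The integrals of $w(t)t^{-2}$ over these intervals are summable, because $\sum 4^{-j} t_{j+1} < \infty$.
The upper bound also shows that $w$ is bounded on bounded sets.
\end{proof}

By Schoenberg's theorem~\cite{Schoenberg1938}, the radial functions that are kernels in every dimension, with $K(x,x)=1$, are the mixtures
\begin{equation}
\label{eq:mix}
  K(x,y) = \int_{(0,\infty]} \exp \Big( - \frac{|x-y|^2}{2u^2} \Big) \, d\Pi(u)
\end{equation}
with a probability measure $\Pi$.

\begin{corollary}
\label{cor:mix}
The kernel~\eqref{eq:mix} has the NEB property on $\R^d$, or on any subset with non-empty interior, if and only if $\Lambda(\Pi) < \infty$.
\end{corollary}

\begin{proof}
Mass at $u = \infty$ only adds an atom to $\mu$ at the origin.
The function
$$
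  s(t) = (2\pi)^{-d/2} \int_{(0,\infty)} u^d e^{-u^2t^2/2} \, d\Pi(u)
$$
is non-increasing. For $\ell \leq 1 \leq t$, we split the integral at $u = \ell$ and obtain
$$
  (2\pi)^{-d/2} e^{-\ell^2t^2/2 - d L_\Pi(\ell)} \leq s(t) \leq C \big( e^{-L_\Pi(\ell)} + e^{-\ell^2t^2/4} \big).
$$
The lower bound uses Jensen's inequality.
The upper bound uses $u^d \leq u$ for $u \leq \ell$, and $u^d e^{-u^2t^2/4} \leq C$ for $u > \ell$.
Now apply Lemma~\ref{lem:scale} to $w = \log(1+1/s)$, and then Corollary~\ref{cor:mono}.
\end{proof}

\begin{remark}
Smoothness does not decide the NEB property.
If $\Pi$ has a density proportional to $\exp(-u^{-\beta})$ on $(0,1]$, with $\beta>0$, then $K$ is infinitely differentiable, and it has the NEB property exactly for $\beta<2$.

In contrast, let $\Pi$ have mass $2^{-j}$ at $\ell_j$, where $\ell_1 = 1$ and $\ell_{j+1} = \exp(-\ell_j^{-2})$.
At distance $\ell_j$ we have $1 - K \geq 2^{-j}(1 - e^{-1/2})$, so $K$ is not H\"older continuous of any order.
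Yet $\sqrt{L_\Pi} \geq 1/\ell_j$ on $[\ell_j/2,\ell_j)$, whence $\Lambda(\Pi) = \infty$.
For this kernel, dense samples from an arbitrarily small ball drive the posterior variance to zero everywhere.
\end{remark}

The analogous class on spheres~\cite{Schoenberg1942} consists of the dot product kernels
\begin{equation}
\label{eq:dot}
  K(x,y) = \sum_{n \geq 0} \alpha_n (x \cdot y)^n, \qquad \alpha_n \geq 0, \quad \sum_{n \geq 0} \alpha_n = 1 .
\end{equation}
Up to normalization, it contains the kernels of infinitely wide fully connected networks.
For $e \in \{0,1\}$, let $\Pi_e$ have mass $\alpha_n$ at $n^{-1/2}$ for each $n \geq 1$ with $n \equiv e \pmod 2$.

\begin{corollary}
The kernel~\eqref{eq:dot} has the NEB property on $\Sph^d$ if and only if $\Lambda(\Pi_0)$ and $\Lambda(\Pi_1)$ are both finite.
\end{corollary}

\begin{proof}
The Funk--Hecke formula gives $b_j = \sum \alpha_n \beta_{n,j}$, summed over $n \geq j$ with $n \equiv j \pmod 2$, where (cf.~\cite{AM2014})
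$$
  \beta_{n,j} = \frac{\Gamma(\frac{d+1}{2}) \, n!}{2^n \, (\frac{n-j}{2})! \; \Gamma(\frac{n+j+d+1}{2})} .
$$
In particular, $b_{j+2} \leq b_j$.
For $1 \leq j \leq n$, the number $\beta_{n,j}$ is comparable to $n^{-\rho} 2^{-n} \binom{n}{(n+j)/2}$.
The entropy bounds for binomial coefficients place $2^{-n} \binom{n}{(n+j)/2}$ between $e^{-j^2/n}/(n+1)$ and $e^{-j^2/(2n)}$.
Since $d \geq 2$, we obtain
$$
  C^{-1} n^{-d} e^{-j^2/n} \leq \beta_{n,j} \leq C n^{-1/2} e^{-j^2/(2n)} .
$$
For $t \geq 1$, let $j \in [t,3t]$ be the least integer $j \geq t$ of parity $e$, and put $w_e(t) = \log(1+1/b_j)$.
This function is non-decreasing.
Splitting the sum for $b_j$ at $n = \ell^{-2}$ gives
$$
  b_j \leq C \big( \exp(-L_{\Pi_e}(\ell)) + \exp(-\ell^2t^2/2) \big).
$$
If $3\ell^2t \leq 1$, then $n \geq \ell^{-2}$ implies $n \geq j$, and Jensen's inequality gives
$$
  b_j \geq C^{-1} \exp \big( -9\ell^2t^2 - 2d L_{\Pi_e}(\ell) \big).
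$$
By Lemma~\ref{lem:scale}, $\Lambda(\Pi_e)$ is therefore finite exactly if $\sum_k 2^{-k} w_e(2^k)$ is finite.

If both series converge, then $\log E_k(0) \leq \max_e w_e(2^{k+1})$ shows that $\kappa(m_K) = 0$.
For the converse, let $2^k \geq 2\rho$ and $k \geq 1$.
The points $j+\rho \in J_k$ with $j$ of parity $e$ correspond to $2^{k-1}$ equally spaced points of the circle, and they satisfy $j \geq 2^{k-1}$.
By the discrete Parseval identity,
$$
  E_k(n) \geq \tfrac12 \exp \big( w_e(2^{k-1}) \big) \qquad \mbox{ for } n < 2^{k-1} .
$$
So $\kappa(m_K) = 0$ forces both series to converge.
Theorem~\ref{thm:main} completes the proof.
\end{proof}

\section{Conclusion and Open Questions}

For continuous isotropic kernels on $\R^d$ and $\Sph^d$, the octave index decides the NEB property and determines the critical radius up to an absolute constant (Theorem~\ref{thm:main}).
This solves the problem of Vazquez and Bect for these kernels.
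The answer extends to the usual anisotropic models built from them.
Indeed, invertible linear maps of the inputs preserve the NEB property.
Moreover, a tensor product has the property exactly if each factor has it, since bumps can be multiplied and restricted to slices.

\medskip
For kernels without such symmetry, we have no explicit test beyond Facts~2 and~3.
For a stationary kernel, the proof of Lemma~\ref{lem:red} shows that the octave test must be passed along almost every ray, but this is not enough.
The density $S(\omega) = e^{-|\omega|/|\omega_1|}(1+|\omega|)^{-3}$ on $\R^2$ passes along every ray with $\omega_1 \neq 0$.
Yet an entire function $\hat f$ that satisfies~\eqref{eq:member} must vanish to infinite order on $\omega_1 = 0$, and so it is zero.

\medskip
Two further questions remain for isotropic kernels.
Is there an exact formula for $r_*(K)$ in terms of the errors $E_k(n)$?
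And what replaces the octave test on a bounded subset of $\R^d$, when the spectrum is not monotone?

\begin{thebibliography}{99}

\bibitem{AM2014}
D.~Azevedo and V.A.~Menegatto:
Sharp estimates for eigenvalues of integral operators generated by dot product kernels on the sphere.
{\sl J.\ Approx.\ Theory}~{\bf 177}, 2014, 57--68.

\bibitem{BM1962}
A.~Beurling and P.~Malliavin:
On Fourier transforms of measures with compact support.
{\sl Acta Math.}~{\bf 107}, 1962, 291--309.

\bibitem{Boas1954}
R.P.~Boas:
{\sl Entire Functions}.
Academic Press, New York, 1954.

\bibitem{CGT1982}
J.~Cheeger, M.~Gromov, and M.~Taylor:
Finite propagation speed, kernel estimates for functions of the Laplace operator, and the geometry of complete Riemannian manifolds.
{\sl J.\ Differential Geom.}~{\bf 17}, 1982, 15--53.

\bibitem{DM1976}
H.~Dym and H.P.~McKean:
{\sl Gaussian Processes, Function Theory, and the Inverse Spectral Problem}.
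Academic Press, New York, 1976.

\bibitem{Garnett2007}
J.B.~Garnett:
{\sl Bounded Analytic Functions}.
Revised edition, Springer, New York, 2007.

\bibitem{Ingham1934}
A.E.~Ingham:
A note on Fourier transforms.
{\sl J.\ London Math.\ Soc.}~{\bf 9}, 1934, 29--32.

\bibitem{Iske2025}
A.~Iske:
On the convergence of irregular sampling in reproducing kernel Hilbert spaces.
arXiv preprint, April 2025.

\bibitem{Koosis1983}
P.~Koosis:
La plus petite majorante surharmonique et son rapport avec l'existence des fonctions enti\`eres de type exponentiel jouant le r\^ole de multiplicateurs.
{\sl Ann.\ Inst.\ Fourier}~{\bf 33}, 1983, 67--107.

\bibitem{Koosis1988}
P.~Koosis:
{\sl The Logarithmic Integral I, II}.
Cambridge University Press, 1988 and 1992.

\bibitem{MNH2006}
J.~Mashreghi, F.L.~Nazarov, and V.P.~Havin:
Beurling--Malliavin multiplier theorem: the seventh proof.
{\sl St.\ Petersburg Math.\ J.}~{\bf 17}, 2006, 699--744.

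\bibitem{DLMF}
F.W.J.~Olver, D.W.~Lozier, R.F.~Boisvert, and C.W.~Clark (eds.):
{\sl NIST Handbook of Mathematical Functions}.
Cambridge University Press, 2010.

\bibitem{RW2006}
C.E.~Rasmussen and C.K.I.~Williams:
{\sl Gaussian Processes for Machine Learning}.
MIT Press, Cambridge, 2006.

\bibitem{Schoenberg1938}
I.J.~Schoenberg:
Metric spaces and completely monotone functions.
{\sl Ann.\ of Math.}~{\bf 39}, 1938, 811--841.

\bibitem{Schoenberg1942}
I.J.~Schoenberg:
Positive definite functions on spheres.
{\sl Duke Math.\ J.}~{\bf 9}, 1942, 96--108.

\bibitem{Simon2005}
B.~Simon:
{\sl Orthogonal Polynomials on the Unit Circle, Part~1}.
American Mathematical Society, Providence, 2005.

\bibitem{VB2010a}
E.~Vazquez and J.~Bect:
Convergence properties of the expected improvement algorithm with fixed mean and covariance functions.
{\sl J.\ Statist.\ Plann.\ Inference}~{\bf 140}, 2010, 3088--3095. arXiv:0712.3744.

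\bibitem{VB2010b}
E.~Vazquez and J.~Bect:
Pointwise consistency of the kriging predictor with known mean and covariance functions.
In: {\sl mODa~9, Advances in Model-Oriented Design and Analysis}, Physica, Heidelberg, 2010, 221--228. arXiv:0912.1479.

\bibitem{Wilson2024}
J.T.~Wilson:
Stopping Bayesian optimization with probabilistic regret bounds.
arXiv:2402.16811, 2024.

\end{thebibliography}
\end{document}
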